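\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathsf F}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic neural networks with non-summable synaptic correlations: a trace criterion for the limit law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faugeras and MacLaurin computed by a Gaussian recursion the limit law of a noisy discrete-time network of $N$ neurons whose Gaussian weights have a stationary, summable covariance $\Lambda$. The recursion makes sense without summability, and we ask when it still gives the limit. We assume that the rows, the columns and the row sums of the weights have bounded spectral densities, and that the initial law is a non-constant Lipschitz image of a Gaussian law. Over every finite horizon we find an almost sure deterministic equivalent of the process-level empirical measure. Reading $\Lambda$ as an $N\times N$ matrix, we deduce that the recursion is asymptotically exact for all horizons if and only if $\tr\Lambda^k=o(N)$ for every $k\ge1$. A second family of traces decides whether the inputs remain Gaussian and independent of the initial state. The recursion holds if the correlations decay faster than the inverse square root of the distance, and this exponent is sharp.

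\medskip
\noindent\textbf{Résumé.} Nous déterminons quand la récurrence gaussienne de Faugeras et MacLaurin décrit un réseau dont la covariance synaptique $\Lambda$ n'est plus sommable. Sous trois bornes spectrales et une hypothèse de régularité sur la loi initiale, c'est le cas pour tout horizon fini si et seulement si $\tr\Lambda^k=o(N)$ pour tout $k\ge1$. Nous calculons aussi la loi asymptotique lorsque ce critère est en défaut.
\end{abstract}

\section*{Version française abrégée}
La section \ref{s:frame} présente le modèle et les hypothèses. La définition \ref{d:eff} construit, par récurrence sur le temps, une loi $\nu_n$ faisant intervenir un champ gaussien et un terme de mémoire. Le théorème \ref{t:crit} dit exactement quand ce terme disparaît et quand on retrouve la loi de \cite{FM2}. Les corollaires \ref{c:decay} et \ref{c:stride} donnent des exemples de chaque situation. Le théorème \ref{t:conv} établit que la distance entre la mesure empirique du réseau et $\nu_n$ tend presque sûrement vers zéro.

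\section{Introduction}
Faugeras and MacLaurin \cite{FM1,FM2,FM3} studied $N$ neurons on a ring, with Gaussian weights such that $\Cov(J_{ij},J_{kl})=\Lambda(k-i,l-j)/N$. For summable $\Lambda$ they showed that the empirical measure converges to a law $\mu_e$ under which the inputs to the neurons are Gaussian. Their covariance is computed recursively, by applying $\Lambda$ to the second moments of the firing rates \cite{FM2}.

This recursion can be written down for any stationary covariance. For which ones is it correct, and what replaces it when it is not? We answer both questions under the spectral bounds \eqref{e:H}, which require no decay of $\Lambda$, for initial laws that are non-constant Lipschitz images of a Gaussian. The answer depends on $\Lambda$ read as a matrix. By Theorems \ref{t:crit} and \ref{t:conv}:
\begin{itemize}
\item the recursion is asymptotically exact for every finite horizon if and only if $\sum_j\Lambda^k(j,j)=o(N)$ for all $k\ge1$;
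\item the inputs are asymptotically Gaussian and independent of the initial state, for every finite horizon, if and only if $\sum_j\Lambda^k(j,-j)=o(N)$ for all $k\ge1$.
\end{itemize}
We also find the exact time at which each property fails, and the law that then appears. Weights whose pairwise correlations are all $O(N^{-1/2})$ can violate the recursion at the third step. On the other hand, weights built from only $2N$ Gaussian variables can have the same limit as $N^2$ independent weights.

Independent weights were treated by Moynot and Samuelides \cite{MS}; see \cite{Tou} for the present state of that subject. The continuous-time extension \cite{FMT} of \cite{FM3} keeps the summability assumption. The works on correlated weights prove a large deviation principle, which we do not, and \cite{FM1,FM2,FM3} allow any initial law. Other dependent matrices have been studied in the theory of message passing: matrices conjugated by random signs \cite{DLS}, convolutions with many channels \cite{DGKZ}, and symmetric matrices with suitable traffic distributions, for polynomial nonlinearities \cite{GJKP}. To our knowledge these results give neither the process-level limit for stationary weights nor the criteria above.

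Our proof rewrites the dynamics in terms of centred matrices and nonlinearities with zero mean derivative. This device comes from orthogonal and memory-free message passing \cite{MP,CO,DLS}; here the means are convolution operators instead of scalars. The centring condition has the form of Soven's coherent potential condition \cite{So}.

\section{Mathematical framework}\label{s:frame}
Let $N=2n+1$ and identify $V_n=\{-n,\dots,n\}$ with $\Z/N\Z$. Limits are taken as $n\to\infty$, possibly along a subsequence. The horizon $T$ is fixed. The potentials $U_t\in\R^{V_n}$ satisfy
\begin{equation}\label{e:net}
U_0=u_0,\qquad U_{t+1}=\gamma U_t+Jf(U_t)+\vartheta+B_t,\qquad 0\le t<T.
\end{equation}
Here $\gamma\in[0,1)$, and $f$ is an increasing Lipschitz bijection from $\R$ onto $(0,1)$, applied to each coordinate. The variables $B_t^j$, $\vartheta^j$, $u_0^j$ and the matrix $J$ are independent. The first three have laws $\mathcal N(0,\sigma^2)$ with $\sigma>0$, $\mathcal N(\bar\theta,\theta^2)$ and $\mu_I$. We assume that $\mu_I$ is the image of $\mathcal N(0,1)$ under a non-constant Lipschitz map $\varphi$, as are the non-degenerate Gaussian and uniform laws. The \emph{inputs} are $v_t=U_t-\gamma U_{t-1}-\bar\theta\one$, $1\le t\le T$.

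The weights are jointly Gaussian, with
\[
\E J_{ij}=\bar J/N,\qquad \Cov(J_{ij},J_{kl})=\Lambda(k-i,l-j)/N .
\]
The covariance $\Lambda=\Lambda_n$ may depend on $n$. We assume throughout that, for a constant $L\ge1$ and in operator norm,
\begin{equation}\label{e:H}
\|\Cov((\sqrt N J_{i0})_i)\|\le L,\qquad
\|\Cov((\sqrt N J_{0j})_j)\|\le L,\qquad
\|\Cov(J\one)\|\le L .
\end{equation}

Configurations indexed by $V_n$ are extended periodically to $\Z$. Their laws are then measures on $(\R^{T+1})^\Z$, and $d$ denotes a metric for the weak topology. The empirical measure $\hat\mu_n$ is the average of the Dirac masses at the $N$ shifts of the solution of \eqref{e:net}.

\begin{definition}
Let $\mu_e^n$ be the law given by the recursion of \cite{FM2}. Under it, $u_0$ is as above, and $v$ is a stationary Gaussian process on $V_n$, independent of $u_0$, with $\E v^0_{t+1}=\bar J\,\E f(U_t^0)$ and
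\[
\Cov(v^0_{s+1},v^k_{t+1})=(\sigma^2\delta_{st}+\theta^2)\delta_{k0}+\sum_{l\in V_n}\Lambda(k,l)\,\E[f(U_s^0)f(U_t^l)].
\]
\end{definition}
If the $\Lambda_n$ are the restrictions of one summable function, then \eqref{e:H} holds, and $\mu_e^n\to\mu_e$ by induction on time and dominated convergence.

Put $\phi_p(j)=N^{-1/2}e^{2\pi ipj/N}$, $\hat y(p)=\phi_p^*y$ and $\hat A_{pq}=\phi_p^*A\phi_q$. A matrix $A$ is circulant exactly when $\hat A$ is diagonal. We write $\tau=N^{-1}\tr$, $|A|_1=\tau((A^*A)^{1/2})$ and $|A|_2^2=\tau(A^*A)$. A sequence of matrices is \emph{bounded} if its operator norms are. For bounded sequences, $A\sim A'$ means $|A-A'|_1\to0$, or equivalently $|A-A'|_2\to0$. By stationarity, the expectation of any shift-equivariant matrix function of the weights and noises is circulant.

Let $J^\circ=J-\E J$. For pairs of frequencies $e=(p,q)$ and $e'$, a direct computation gives
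\[
\hat J^\circ_{-e}=\overline{\hat J^\circ_e},\qquad
\E[\hat J^\circ_e\hat J^\circ_{e'}]=\hat\Lambda_e\,1_{e'=-e}.
\]
Thus $\hat\Lambda_e=\hat\Lambda_{-e}\ge0$, and every such array defines a stationary field. Assumption \eqref{e:H} says that the row and column sums of $\hat\Lambda$ are at most $L$, and that $N\hat\Lambda_{p0}\le L$. In particular $\|\Lambda\|\le L$. Separating column $0$ and the rest of row $0$ of $\hat J^\circ$, we obtain three independent terms:
\begin{equation}\label{e:split}
J=N^{-1}(\bar J\one+\eta)\one^\top+W^0+W,\qquad \eta=J^\circ\one .
\end{equation}
Here $\hat W^0$ is supported on $p=0$, $q\ne0$, and $\hat W$ on $p,q\neq0$. Set $S_{pq}=\E|\hat W_{pq}|^2=\hat\Lambda_{pq}1_{p,q\ne0}$.

Let $(\F y)^j=y^{-j}$, and define
\[
\alpha_k=\tau(\Lambda^k),\qquad \beta_k=\tau(\Lambda^k\F).
\]
Since $\hat\F=\F$, these numbers are nonnegative. Since $\hat\Lambda-S$ has rank at most two, they equal $\tau(S^k)$ and $\tau(S^k\F)$ up to $O(1/N)$. By Cauchy--Schwarz,
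\begin{equation}\label{e:ab}
\beta_k^2\le N^{-1}\sum_p(\hat\Lambda^k)_{p,-p}(\hat\Lambda^k)_{-p,p}\le\alpha_{2k}.
\end{equation}

Let $W'$ be an independent copy of $W$. A \emph{monomial} is a product of deterministic real circulants, its coefficients, and of letters $W,W^\top,W',W'^\top$. Its degree is the number of letters. A Fourier entry of a monomial is a sum over paths of frequencies, with one edge per letter. Wick's formula expresses moments of such entries as sums over pairings of edges. In a pair, the frequencies of either edge determine those of the other, and the pair has one weight, an entry of $S$ or $S^\top$.

\begin{lemma}\label{l:wick}
Fix finitely many paths, possibly with common vertices, and a pairing with $k$ pairs. Fix the frequencies of some vertices, from which all others can be reached by following edges and jumping between paired edges. The sum of the product of the weights over the other frequencies is at most $L^k$. This remains true if we omit the weights of any pairs containing an edge with both ends fixed. Consequently, with constants depending only on the number of monomials and their degrees:
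\begin{enumerate}
\item[(i)] if $P$ has coefficients $C_i$, then $\|\E P\|\le C\prod_i\|C_i\|$ and $|\E P|_1\le C|C_j|_1\prod_{i\ne j}\|C_i\|$;
\item[(ii)] the absolute joint cumulant of $\hat P^1_{p_1q_1},\dots,\hat P^m_{p_mq_m}$, summed over all indices but one, is at most $C$ times the product of the norms of the coefficients.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an untreated pair containing an edge with one end already determined. Summing its weight over the other end, if that end is free, costs at most $L$ and determines both edges. Repeat until no pair remains. For (i), fix the initial vertex, or the vertex carrying $C_j$. For (ii), only pairings that connect all $m$ paths contribute to a cumulant.
\end{proof}

\section{Characterization of the limit law}
For $z=(z_0,\dots,z_{T-1})\in(\R^{V_n})^T$, consider
\begin{equation}\label{e:eff}
U_0=u_0,\quad x_t=f(U_t),\quad
U_{t+1}=\gamma U_t+m_t(\bar J\one+\eta)+z_t+\sum_{s<t}\Gamma_{ts}x_s+\vartheta+B_t .
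\end{equation}
We take $z=Z$, a centred Gaussian vector of covariance $\Sigma$, independent of everything else. Such a system is \emph{admissible} if the blocks $\Gamma_{ts}$ and $\Sigma_{ts}$ are bounded circulants, $\Gamma_{ts}\one=0$, and $m_t=\E x_t^0$.

\begin{definition}\label{d:eff}
Let $\nu_n$ be the law of $U$ in \eqref{e:eff}, with $z=Z$ and with the data determined by
\begin{gather}
m_t=\E x_t^0,\qquad R_{ts}=\sigma^{-2}\Cov(x_t,B_s),\qquad r=x-Rz,\qquad \Delta=\Cov(r),\label{e:d1}\\
G=I+R\,\Xi,\qquad \Gamma=\E[WG],\qquad \Xi=(W-\Gamma)G,\qquad \Sigma=\E[\Xi\Delta\Xi^\top].\label{e:d2}
\end{gather}
The matrices have $T\times T$ blocks of size $N$, and $W$ acts on each block.
\end{definition}
These formulas form an explicit recursion. The matrices $R,\Gamma$ are strictly lower triangular in time, and $G,\Xi$ are lower triangular. The data with time indices less than $t$ determine $x_0,\dots,x_t$. Reading \eqref{e:d1} and \eqref{e:d2} from left to right then gives row $t$ of every matrix. The expectations in \eqref{e:d2} are finite Wick sums in $S$.

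The variables $z_s$ and $B_s$ enter \eqref{e:eff} only through their sum. Gaussian integration by parts therefore gives
\begin{equation}\label{e:div}
R_{ts}=\E\frac{\partial x_t}{\partial z_s}(Z),\qquad
\E\frac{\partial r_t}{\partial z_s}(Z)=0,\qquad \Cov(r,Z)=0 .
\end{equation}

\begin{lemma}\label{l:bounds}
\begin{enumerate}
\item[(i)] In an admissible system, $\Cov(x)$ and each moment of $U_t^0$ are bounded. In particular the laws are tight.
\item[(ii)] The system defining $\nu_n$ is admissible, $R$ and $\Delta$ are bounded, and
\[
\E\Xi=0,\qquad \Xi_{ts}\one=0,\qquad \Cov(x)=\E[G\Delta G^\top].
\]
The block $G_{ts}$ is a finite sum of monomials in $W$ with bounded coefficients and degree at most $t-s$. The only one of degree $t-s$ is $a_{s+1}\cdots a_tW^{t-s}$, where $a_t=\E f'(U_t^0)$ is bounded away from zero for $t\ge1$.
\item[(iii)] The law $\mu_e^n$ is that of an admissible system with $\Gamma^e=0$ and $\Sigma^e\sim\E[W\Cov(x^e)W^\top]$.
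\end{enumerate}
\end{lemma}
\begin{proof}
(i) The vector $U_t$ is a function of standard Gaussian vectors with bounded Lipschitz constant, and $\E U_t^0$ is bounded. Apply the Gaussian Poincaré and concentration inequalities.

(ii) The bounds and the form of $G$ follow by induction on $t$ from (i) and Lemma \ref{l:wick}(i), since $R_{t,t-1}=a_tI$. If the first two identities hold for the rows before $t$, then $\E G_{ts}=\delta_{ts}I$ and $G_{ts}\one=\delta_{ts}\one$. This gives $\Gamma_{ts}\one=0$ and both identities for row $t$. By \eqref{e:div}, both sides of the third identity equal $\Delta+R\Sigma R^\top$. Finally, $U_t^0-B_{t-1}^0$ is tight and independent of $B_{t-1}^0$, and $y\mapsto\E f'(y+B_{t-1}^0)$ is continuous and positive. This bounds $a_t$ from below.

(iii) Write $\E[x^e_sx_t^{e\top}]=m^e_sm^e_t\one\one^\top+\Cov(x^e_s,x^e_t)$. In the recursion, the first term produces the covariance of $(m^e_t\eta)_t$. The second produces $\Sigma^e=\E[J^\circ\Cov(x^e)J^{\circ\top}]$, which is bounded by induction. Replacing $J^\circ$ by $W$ changes its blocks by $O(1/N)$ in $|\cdot|_1$, because the entries of $\hat\Lambda-S$ sum to at most $2L$.
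\end{proof}

\begin{lemma}\label{l:stab}
Consider two admissible systems with the same $\eta$. The second, marked by tildes, may use functions $\tilde f,\tilde\varphi$ that have bounded Lipschitz constants and converge uniformly to $f,\varphi$. Suppose that $\Gamma_{ts}\sim\tilde\Gamma_{ts}$ and $\Sigma_{ts}\sim\tilde\Sigma_{ts}$ for $s,t<k$. Then there is a coupling with $\E|U_t^0-\tilde U_t^0|^2\to0$ for $t\le k$. The covariances of $(x_0,\dots,x_k,Z_0,\dots,Z_{k-1},B)$ in the two systems are equivalent for $\sim$.
\end{lemma}
\begin{proof}
Use the same Gaussian noises. Generate the first $k$ blocks of $Z$ and $\tilde Z$ by applying the square roots of their covariances to one standard Gaussian vector. The inequality $\tr(A^{1/2}-\tilde A^{1/2})^2\le\tr|A-\tilde A|$ for positive semidefinite matrices \cite{PS} gives $\E|Z_t^0-\tilde Z_t^0|^2\to0$. Since the memory kernels annihilate constants,
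\begin{equation}\label{e:small}
N^{-1}\E\|(\Gamma_{ts}-\tilde\Gamma_{ts})x_s\|^2\le|\Gamma_{ts}-\tilde\Gamma_{ts}|_2^2\,\|\Cov(x_s)\|\to0 .
\end{equation}
Induction in \eqref{e:eff} proves the first claim. The second follows from $|\Cov(y,y')|_1^2\le N^{-2}\E\|y\|^2\,\E\|y'\|^2$.
\end{proof}

The traces enter through the next lemma.

\begin{lemma}\label{l:loops}
Let $P,Q$ be monomials in the single letter $W$, with bounded coefficients and degrees at most $k$.
\begin{enumerate}
\item[(i)] If $\beta_j\to0$ for $1\le j\le k/2$ and $P$ has positive degree, then $\E P\sim0$.
\item[(ii)] If $\alpha_j+\beta_j\to0$ for $1\le j<k$ and the degrees are not both $k$, then
\[
\E[WPQ^\top W^\top]\sim\E[W\,\E(PQ^\top)\,W^\top].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The diagonal entries of $\E\hat P$ are sums over closed paths whose paired edges are opposite. In a given pairing, take a pair at minimal cyclic distance $j\le k/2$. It delimits $j$ consecutive edges leading from some $p$ to $-p$, no two of which are paired together. Fix their vertices and apply Lemma \ref{l:wick}. The contribution to $|\E P|_1$ is at most $C\tau(S^j\F)\to0$.

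(ii) The $p$th diagonal Fourier entry of the left side is a sum over two paths from $p$ to a common end. Paired edges are opposite if they lie in the same path, and equal otherwise. The pairings that match the two initial edges give exactly the right side.

Call a term \emph{looped} if, along one path, two vertices at distance $0<j<k$ agree up to sign. For a shortest such segment, the origins of its edges are distinct up to sign, so no two of them are paired together. By Lemma \ref{l:wick}, the looped terms contribute at most $C\sum_{0<j<k}\tau(S^j(I+\F))\to0$ in $|\cdot|_1$.

Consider a term that is not looped. By symmetry assume $\deg Q<k$. In the second path only the initial edge has origin $\pm p$. In the first path only the initial edge and the $(k+1)$th edge, if it exists, can have origin $\pm p$. Edges with origin $\pm p$ must be paired among themselves. There are two or three of them, hence exactly two, and the initial edges are matched.
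\end{proof}

\begin{theorem}\label{t:crit}
Under the assumptions of Section \ref{s:frame}:
\begin{enumerate}
\item[(a)] $d(\nu_n,\mu_e^n)\to0$ if and only if $\alpha_k+\beta_k\to0$ for $1\le k<T$. This holds for every $T$ if and only if $\tr\Lambda^k=o(N)$ for every $k\ge1$.
\item[(b)] The inputs are Gaussian and independent of $u_0$ under every limit point of $(\nu_n)$ if and only if $\beta_k\to0$ for $1\le k\le T/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $b=\Var f(u_0^0)>0$, so that $\Delta_{00}=bI$.

(a) Suppose that $k\le T$ and $\alpha_j+\beta_j\to0$ for $1\le j<k$. Lemmas \ref{l:bounds} and \ref{l:loops}(i) give $\Gamma_{ts}\sim0$ whenever $t-s<k$. For $s,t<k$, Lemma \ref{l:loops}(ii) then gives
\[
\Sigma_{ts}\sim\E[W(G\Delta G^\top)_{ts}W^\top]\sim\E[W\Cov(x_t,x_s)W^\top].
\]
This is the recursion of Lemma \ref{l:bounds}(iii). By induction and Lemma \ref{l:stab}, the two systems can be coupled so that $\E|U_t^0-U_t^{e,0}|^2\to0$ for $t\le k$. Taking $k=T$ proves sufficiency.

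Conversely, let $k<T$ be the first index for which $\alpha_k+\beta_k\not\to0$. The preceding coupling holds up to time $k$. We show that the variances of $v_{k+1}^0$ differ. Since $\Gamma_{ks}\sim0$ for $s\geq1$, the bound \eqref{e:small} gives
\[
v_{k+1}=m_k(\bar J\one+\eta)+(\vartheta-\bar\theta\one)+B_k+Z_k+\Gamma_{k0}x_0+o(1)
\]
in $L^2$ for each coordinate. The five terms are independent. Moreover, $WG=\Xi+\Gamma G$, $G_{0s}=\delta_{0s}I$ and $\E\Xi=0$, so
\[
\Sigma_{kk}+b\,\Gamma_{k0}\Gamma_{k0}^\top\sim\E[W(G\Delta G^\top)_{kk}W^\top].
\]
Lemma \ref{l:loops}(ii) applies to all terms on the right except the product of the two monomials of degree $k$. Hence
\begin{equation}\label{e:excess}
\Var_{\nu_n}(v^0_{k+1})-\Var_{\mu_e^n}(v^0_{k+1})=b\,(a_1\cdots a_k)^2D_k+o(1),
\end{equation}
where $D_k$ is the part of the Wick sum for $\tau\E[W^{k+1}(W^\top)^{k+1}]$ in which the initial edges are not matched.

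All terms of $D_k$ are nonnegative. Keep only two identical paths $(e_1,\dots,e_{k+1})$ with $e_{k+1}=\pm e_1$, and pair the two copies of $e_i$ for $2\le i\le k$. For the plus sign, pair the first edge of each path with the last edge of the other. For the minus sign, pair the first and last edges within each path. With $M=S^{k-1}(I+\F)$, Cauchy--Schwarz gives
\[
D_k\ge\frac1N\sum_{p,q}S_{pq}^2M_{qp}\ge\frac{\tau(SM)^2}{2L^{k-1}}=\frac{(\alpha_k+\beta_k)^2}{2L^{k-1}}+o(1).
\]
So \eqref{e:excess} stays away from zero along a subsequence. By Lemma \ref{l:bounds}(i), both laws converge along a further subsequence, together with their variances. The limits differ. The last sentence of (a) follows from \eqref{e:ab}.

(b) Under the stated condition, Lemma \ref{l:loops}(i) gives $\Gamma\sim0$. By \eqref{e:small}, the inputs differ by $o(1)$ in $L^2$ from a Gaussian process independent of $u_0$.

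Conversely, let $k\le T/2$ be the first index for which $\beta_k\not\to0$. The same lemma gives $\Gamma_{2k-1,s}\sim0$ for $s\ge1$, and $\Gamma_{2k-1,0}\sim a_1\cdots a_{2k-1}\E W^{2k}$. Thus
\[
\Cov(v_{2k}^0,f(u_0^0))=b\,a_1\cdots a_{2k-1}\,\tau(\E W^{2k})+o(1).
\]
All Wick terms are nonnegative, and pairing edge $i$ with edge $i+k$ for every $i\le k$ contributes $\tau(S^k\F)=\beta_k+o(1)$. The covariance is therefore positive under some limit point.
\end{proof}

To construct examples, let $\pi$ be a permutation of $V_n\setminus\{0\}$ with $\pi(-p)=-\pi(p)$. Set $\hat\Lambda_{p,\pi(p)}=1$ for $p\ne0$, $\hat\Lambda_{p0}=1/N$ for all $p$, and all other entries to zero. Then \eqref{e:H} holds with $L=2$, the vector $\eta$ is standard Gaussian, and
\begin{equation}\label{e:perm}
\Lambda(k,l)=\frac1N\sum_{p\ne0}e^{2\pi i(kp-l\pi(p))/N}+\frac{\delta_{k0}}N .
\end{equation}
Up to $O(1/N)$, the numbers $\alpha_k$ and $\beta_k$ are the proportions of $p$ with $\pi^k(p)=p$ and with $\pi^k(p)=-p$.

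\begin{corollary}\label{c:decay}
Under the assumptions of Section \ref{s:frame}, if $\sum_{k,l\in V_n}\Lambda(k,l)^2=o(N)$, then $d(\nu_n,\mu_e^n)\to0$ for every $T$. This includes the case $|\Lambda(k,l)|=o((|k|+|l|)^{-1/2})$ as $|k|+|l|\to\infty$, uniformly in $n$.

Along the primes $N$, there are weights satisfying \eqref{e:H}, with $\Lambda(0,0)=1$ and
\[
|\Lambda(k,l)|\le2N^{-1/2}\le2(|k|+|l|)^{-1/2}\qquad\text{for }(k,l)\ne(0,0),
\]
such that $d(\nu_n,\mu_e^n)\not\to0$ for every $T\ge3$.
\end{corollary}
\begin{proof}
The first assertion follows from $\alpha_k\le L^{k-1}|\Lambda|_2$. For the second, take $\pi(p)=p^{-1}\bmod N$, so that $\alpha_2\to1$. If $k,l\ne0$, the sum in \eqref{e:perm} is a Kloosterman sum, of modulus at most $2\sqrt N$ by Weil's bound \cite{We}. If exactly one of $k,l$ vanishes, it equals $-1$.
\end{proof}

The next example is a single convolution with a stride. The influence of the arithmetic of the stride on the spectrum of such matrices is known \cite{BMS}.

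\begin{corollary}\label{c:stride}
Let $N$ be prime and let $h=h_n\ne0$ have multiplicative order $\rho$ modulo $N$. Take
\[
J_{ij}=N^{-1/2}(g_{i-hj}-\bar g)+(\bar J+\eta_i)/N,\qquad \bar g=N^{-1}\textstyle\sum_ig_i,
\]
where the $g_i,\eta_i$ are independent standard Gaussian variables. Let $\mu_{\rm ind}$ be the limit law for independent weights of mean $\bar J/N$ and variance $1/N$.
\begin{enumerate}
\item[(i)] If $\rho\to\infty$, for instance if $h=2$, then $\nu_n\to\mu_{\rm ind}$ for every $T$.
\item[(ii)] If $\rho$ is fixed and odd, $\nu_n$ converges to a law with independent neurons. It is given by \eqref{e:eff} and \eqref{e:d1} with scalar blocks, $\Gamma=0$ and
\[
\Sigma=\sum_{j=1}^Tc_jR^{j-1}\Delta(R^\top)^{j-1},\qquad c_j=\prod_{i=0}^{j-1}(1+\lfloor i/\rho\rfloor).
\]
It equals $\mu_{\rm ind}$ exactly when $T\le\rho$. For circulant weights, $h=1$ and $c_j=j!$.
\item[(iii)] If $\rho$ is fixed and even, then $\nu_n\to\mu_{\rm ind}$ exactly when $T\le\rho/2$. The inputs are asymptotically Gaussian and independent of $u_0$ exactly when $T<\rho$.
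\end{enumerate}
\end{corollary}
\begin{proof}
This is \eqref{e:perm} with $\pi(p)=hp$. Since $\E WW^\top\sim I$ and $\eta$ is standard, Lemmas \ref{l:bounds}(iii) and \ref{l:stab} give $\mu_e^n\to\mu_{\rm ind}$. Also $\alpha_k=1_{h^k=1}+o(1)$ and $\beta_k=1_{h^k=-1}+o(1)$. Theorem \ref{t:crit} gives everything except the description of the limit in (ii).

For odd $\rho$, the entries of $\hat W$ along a cycle of $\pi$ are independent standard complex Gaussian variables. Hence $\Gamma=0$. The moments $\E|\xi|^{2m}=m!$ of these variables give $\E[W^j(W^\top)^{j'}]\sim\delta_{jj'}c_jI$. When $R$ has scalar blocks, $\Xi=\sum_jW^jR^{j-1}$. Induction with Lemmas \ref{l:wick}(i) and \ref{l:stab} concludes the proof.
\end{proof}

\section{Convergence results}
The following theorem transfers all the preceding statements about $\nu_n$ to the network.

\begin{theorem}\label{t:conv}
Under the assumptions of Section \ref{s:frame}, $d(\hat\mu_n,\nu_n)\to0$ almost surely for every $T$. This holds for any joint realization of the networks of different sizes.
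\end{theorem}

The proof follows Proposition \ref{p:gauss}. We begin by smoothing. Convolve $f$ and $\varphi$ with a smooth, compactly supported probability density at scale $\varepsilon_N=e^{-\sqrt{\log N}}$. The results $\tilde f,\tilde\varphi$ are within $O(\varepsilon_N)$ of $f,\varphi$ and have no larger Lipschitz constants. Each of their derivatives is bounded by $N^{o(1)}$. Let $\tilde\nu_n$ be the corresponding law in Definition \ref{d:eff}. Induction on the rows, using Lemma \ref{l:stab} in \eqref{e:d1} and Lemma \ref{l:wick}(i) in \eqref{e:d2}, gives
\begin{equation}\label{e:smooth}
d(\tilde\nu_n,\nu_n)\to0 .
\end{equation}
From now on, all objects in \eqref{e:eff}--\eqref{e:div} are those of the smoothed system.

Write $X\prec a_N$ if $\|X\|_{L^m}\le N^{o(1)}a_N$ for every finite $m$. This relation is stable under products, and under maxima over polynomially many indices. For deterministic sequences, $a\approx a'$ means $|a-a'|=O(N^{-c})$ for some $c>0$. Every object below is a sequence in $n$, built with a fixed number of operations. Our estimates are uniform in auxiliary parameters, since a worst choice may be made for each $n$.

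Let $g_1,g_2,\dots$ be finitely many independent standard Gaussian vectors, independent of $W,W',W^0$. We use the following classes.
\begin{itemize}
\item A \emph{multiplier} is a deterministic real circulant of norm at most $N^{o(1)}$. A \emph{polynomial} is a sum of monomials whose coefficients are multipliers.
\item A smooth real function is \emph{tame} if it and each of its derivatives are bounded by $N^{o(1)}$ times a polynomial function.
\item A \emph{field} is a vector obtained from the $g_i$ by applying polynomials and, coordinatewise, tame functions of one or several variables.
\item A \emph{word} is a sum of products of polynomials and diagonal matrices $D(y)$ of fields. It is \emph{local} if its only factors are multipliers and matrices $D(y)$ with $y$ not involving $W'$. These fields $y$ may involve $W$.
\end{itemize}

We use three standard Gaussian facts. First, a real centred Gaussian $N\times N$ matrix $X$ with $\|\E XX^\top\|,\|\E X^\top X\|\le L$ satisfies \cite[Theorem 1.5]{Tr}
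\begin{equation}\label{e:norm}
\mathbb P(\|X\|\ge u)\le2Ne^{-u^2/(2L)}.
\end{equation}
This applies to $W$ and $J^\circ$. Second, a smooth function of standard Gaussian variables satisfies \cite{Pi}
\begin{equation}\label{e:conc}
\|X-\E X\|_{L^m}\le C_m\big\||\nabla X|\big\|_{L^m}.
\end{equation}
Third, for $e=(p,q)$ with $p,q\ne0$, let $\partial_e$ be the complex-linear derivative with respect to $W$ in the direction $\phi_p\phi_q^*$. Let $W_\lambda=\lambda W+\sqrt{1-\lambda^2}\,W''$, with $W''$ an independent copy. For smooth $\Psi$ with derivatives of polynomial growth, integration by parts gives
\begin{equation}\label{e:interp}
\frac{d}{d\lambda}\E\Psi(W,W_\lambda)=\sum_eS_e\,\E\,\partial^{(1)}_e\partial^{(2)}_{-e}\Psi(W,W_\lambda),
\end{equation}
where the superscripts indicate the argument being differentiated.

\begin{lemma}\label{l:apriori}
\begin{enumerate}
\item[(i)] A field satisfies $\|y\|_\infty\prec1$ and $\hat y(p)-\E\hat y(p)\prec1$. In particular $\hat y(p)\prec1$ for $p\ne0$.
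\item[(ii)] A word satisfies $\|A\|\prec1$ and $\|A\phi_p\|_\infty\prec N^{-1/2}$.
\item[(iii)] A local word satisfies $\hat A_{pq}-\E\hat A_{pq}\prec N^{-1/2}$ and $\|\partial_eA\|\prec N^{-1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
A dot denotes differentiation along a unit vector in the underlying standard Gaussian space. All bounds on dotted quantities refer to the supremum over this vector. We have $\dot W=\sum_{p,q}\sqrt{S_{pq}}\,\xi_{pq}\phi_p\phi_q^*$ with $\sum|\xi_{pq}|^2\le1$. By Cauchy--Schwarz, for every vector $y$,
\begin{equation}\label{e:dot}
\|\dot Wy\|,\ \|\dot W^\top y\|\le\sqrt L\max_{q\ne0}|\hat y(q)|.
\end{equation}
The same holds for $W'$.

(i) We prove also that $\|\dot y\|\prec1$, by induction on the construction of $y$. The inductive hypothesis, \eqref{e:norm} and \eqref{e:dot} give $\|y\|\prec\sqrt N$ and $\|\dot y\|\prec1$. By \eqref{e:conc}, the coordinates and Fourier coefficients of $y-\E y$ are $\prec1$. By stationarity, $\E y=c\one$, and $|c|\le N^{o(1)}$.

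(ii) The norm bound follows from (i). For the other bound, take a single product and use induction on the number of factors. Let $\delta_j$ be a coordinate vector. The derivative of $\delta_j^\top A\phi_p$ is a sum of terms of two kinds:
\begin{align*}
|\delta_j^\top A_1D(\dot y)A_2\phi_p|&\le\|A_1\|\,\|\dot y\|\,\|A_2\phi_p\|_\infty,\\
|\delta_j^\top A_1\dot WA_2\phi_p|&\le\sqrt L\,\|A_2\|\max_q\|A_1\phi_q\|_\infty ,
\end{align*}
where $W$ stands for any letter. Both are $\prec N^{-1/2}$, because $A_1$ and $A_2$ are shorter. As $\E A$ is a multiplier, $\|(\E A)\phi_p\|_\infty\prec N^{-1/2}$. Apply \eqref{e:conc}.

(iii) The derivative of $\hat A_{pq}$ has only terms of the first kind, with $\phi_p^*$ in place of $\delta_j^\top$. This proves the first bound. For a field $y$, the chain rule writes $\partial_{(p,q)}y$ as a sum of terms $A'\phi_p\,\hat y'(q)$ and $A'\phi_{-q}\,\hat y'(-p)$, where $A'$ is a word and $y'$ a field. Hence $\|\partial_ey\|_\infty\prec N^{-1/2}$, which proves the second.
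\end{proof}

Call a word $X$ \emph{negligible} if
\[
N^{-1}\sum_{p,q}\omega_{pq}\,\E|\hat X_{pq}|^2\approx0
\]
for every deterministic nonnegative matrix $\omega$ with bounded row and column sums. The counting at the end of the next proof is in the spirit of \cite{AF}.

\begin{lemma}\label{l:alt}
Let $k\ge1$, and let $A_1,\dots,A_k$ be local words with $|\E A_i|_2\approx0$. Let $P_0,\dots,P_k$ be polynomials with $\E P_i=0$ for $0<i<k$. Then $X=P_0A_1P_1\cdots A_kP_k$ is negligible.
\end{lemma}
\begin{proof}
Centring the $A_i$ changes $X$ by a word $X'$ with $\E|X'|_2^2\approx0$. This word is negligible, since the entries of $\omega$ are bounded. So assume $\E A_i=0$.

We next make the $A_i$ independent of the $P_i$. Put $\mathcal B(X,Y)=N^{-1}\sum\omega_{pq}\hat X_{pq}\hat Y_{-p,-q}$. Since $X$ is real, we must bound $\E\mathcal B(X,X)$. If either argument has rank one, Schur's test gives $|\mathcal B(X,Y)|\le CN^{-1}\|X\|\|Y\|$. Apply \eqref{e:interp} to $\mathcal B(X,X)$, keeping $W$ in the $P_i$ and using $W_\lambda$ in the $A_i$. The first derivative inserts a factor of rank one. The second inserts a factor of norm $\prec N^{-1/2}$, by Lemma \ref{l:apriori}(iii). As $\sum_eS_e\le LN$, replacing $W$ by $W''$ in the $A_i$ costs at most $N^{-1/2+o(1)}$.

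After this replacement, expand $\E|\hat X_{pq}|^2$ in Fourier entries. The expectation of the product of the $2k$ entries of the $A_i$ is at most $N^{-k+o(1)}$ in modulus. Expand the expectation of the product of the $2k+2$ entries of the $P_i$ in cumulants, and use Lemma \ref{l:wick}(ii). A block containing one of the four outer entries has a fixed index, and sums to at most $N^{o(1)}$. Any other block sums to at most $N^{1+o(1)}$. Such a block vanishes unless it contains at least two of the $2k-2$ centred inner entries, so there are at most $k-1$ of them. Thus $\E|\hat X_{pq}|^2\le N^{-1+o(1)}$.
\end{proof}

Call a field $y$ \emph{inert} if it does not involve $W'$ and
\[
\partial_{(p,q)}y=\sum_iX_i\phi_p\,\hat y_i(q)\qquad(p,q\ne0),
\]
for finitely many fields $y_i$ and words $X_i$ such that $PX_i$ is negligible for every polynomial $P$.

\begin{lemma}\label{l:inert}
If $y,y'$ are inert and $P$ is a polynomial in $W,W^\top$, then
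\[
N^{-1}\E[y^\top Py']\approx N^{-1}\E[y^\top(\E P)y'].
\]
\end{lemma}
\begin{proof}
Apply \eqref{e:interp}, with $W''=W'$, to $N^{-1}y(W)^\top P(W_\lambda)y'(W)$. Its expectations at $\lambda=1$ and $\lambda=0$ are the two sides. Differentiating $P$ gives terms $P_1\phi_{-p}\phi_{-q}^*P_2$ and $P_1\phi_q\phi_p^*P_2$. The other derivative falls on $y$ or $y'$.

Each resulting term is an entry $(\widehat{QX_i})_{cp}$, with $Q$ a polynomial and $c\in\{\pm p,\pm q\}$, multiplied by two Fourier coefficients of fields at nonzero frequencies. These coefficients are $\prec1$. By Cauchy--Schwarz, its contribution is at most
\[
N^{o(1)}\Big(N^{-1}\sum_{p,q}S_{pq}\,\E|(\widehat{QX_i})_{cp}|^2\Big)^{1/2}.
\]
For each of the four choices of $c$, the weights induced by $S$ on the pairs $(c,p)$ have row and column sums at most $L$. The contribution is therefore $\approx0$.
\end{proof}

Represent $u_0,\vartheta,B,\eta$ as fields using some of the $g_i$, and $Z$ using others. Keep one unused vector $g_*$. A \emph{local map of order $t$} is a vector built from variables $z_0,\dots,z_{t-1}$ and from $u_0,\vartheta,B,\eta,g_*$, by multipliers and coordinatewise tame functions. Examples are $U_t(z)$, $x_t(z)$ and $r_t(z)$. Define fields recursively by
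\[
Y_t=\sum_{s\le t}\Xi_{ts}\,r_s(Y),
\]
and write $\langle y\rangle=N^{-1}\sum_jy^j$. The Jacobians of a local map, evaluated at a linear combination of $Y$ and $Z$, are local words.

\begin{proposition}\label{p:gauss}
Every local map $\Phi$ of order at most $T$ satisfies $\E\langle\Phi(Y)\rangle\approx\E\langle\Phi(Z)\rangle$.
\end{proposition}
\begin{proof}
There is nothing to prove at order $0$. Assume the result at order $t$.

\emph{Step 1: the residuals are inert.} For $u<s\le t$, put $A_{su}=\partial r_s/\partial z_u$ and $C=\E A_{su}(Y)$. The coordinatewise product of $Cg_*$ and $A_{su}(z)g_*$ is a local map of order $t$. The inductive hypothesis and \eqref{e:div} give
\[
|C|_2^2=\tau(C^\top\E A_{su}(Y))\approx\tau(C^\top\E A_{su}(Z))=0.
\]
Moreover,
\[
\partial_eY_s=\sum_{i\le s}(\partial_e\Xi_{si})\,r_i(Y)+\sum_{u<i\le s}\Xi_{si}A_{iu}(Y)\,\partial_eY_u .
\]
By iteration, $\partial_{(p,q)}Y_s$ is a sum of terms $(\Xi A)\cdots(\Xi A)P\phi_p\,\hat y(q)$, possibly with no factor $\Xi A$. Here each $\Xi$ is a block of mean zero, each $A$ is some $A_{iu}(Y)$, $P$ is a polynomial and $y$ is a field. By Lemma \ref{l:alt}, a field $y'$ not involving $W'$ is therefore inert whenever
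\begin{equation}\label{e:test}
\partial_ey'=\sum_{u\le t}A'_u\,\partial_eY_u,\qquad A'_u\text{ local},\quad|\E A'_u|_2\approx0 .
\end{equation}
In particular $r_s(Y)$ is inert for $s\le t$.

\emph{Step 2: covariances.} Let $H$ be a multiplier and $s,u\le t$. Put $C_{ii'}=\E[\Xi_{si}^\top H\Xi_{ui'}]$, so that $C_{ii'}\one=0$. Lemma \ref{l:inert}, followed by the inductive hypothesis, gives
\begin{equation}\label{e:cov}
\frac1N\E[Y_s^\top HY_u]\approx\sum_{i,i'}\frac1N\E[r_i(Y)^\top C_{ii'}r_{i'}(Y)]\approx\sum_{i,i'}\tau(C_{ii'}\Delta_{i'i})=\tau(H\Sigma_{us}).
\end{equation}

\emph{Step 3: interpolation.} Let $\Phi$ have order $t+1$. The gradients $y_s=N\nabla_{z_s}\langle\Phi\rangle$ are local maps. For $0\le\kappa\le\pi/2$, set
\[
Y^\kappa=Y\sin\kappa+Z\cos\kappa,\qquad H_{su}=\E\frac{\partial y_s}{\partial z_u}(Y^\kappa).
\]
Each $H_{su}$ is a multiplier. Integration by parts in $Z$ gives
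\[
N^{-1}\E[Z_s^\top y_s(Y^\kappa)]=\cos\kappa\sum_u\tau(H_{su}\Sigma_{us}).
\]
The field $y_s^\circ=y_s(Y^\kappa)-\sin\kappa\sum_uH_{su}Y_u$ satisfies \eqref{e:test}, with local words of mean zero. As $\E\Xi=0$, Lemma \ref{l:inert} gives $N^{-1}\E[Y_s^\top y^\circ_s]\approx0$. With \eqref{e:cov}, this yields
\[
N^{-1}\E[Y_s^\top y_s(Y^\kappa)]\approx\sin\kappa\sum_u\tau(H_{su}\Sigma_{us}).
\]
Consequently, uniformly in $\kappa$,
\[
\frac{d}{d\kappa}\E\langle\Phi(Y^\kappa)\rangle=\frac1N\sum_s\E\big[(Y_s\cos\kappa-Z_s\sin\kappa)^\top y_s(Y^\kappa)\big]\approx0 .
\]
Integration over $\kappa$ completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:conv}]
By Proposition \ref{p:gauss} and Lemma \ref{l:apriori}(i) at frequency zero, each local map satisfies
\begin{equation}\label{e:lln}
\langle\Phi(Y)\rangle-\E\langle\Phi(Z)\rangle\prec N^{-c}\qquad\text{for some }c>0 .
\end{equation}
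Let $\tilde U,\tilde x$ be the solution of the smoothed system \eqref{e:eff} at $z=Y$. Since $Y=\Xi r(Y)$, we have $\tilde x=r(Y)+RY=Gr(Y)$, and hence $Y=(W-\Gamma)\tilde x$. By \eqref{e:split},
\begin{gather*}
\tilde U_{t+1}=\gamma\tilde U_t+J\tilde f(\tilde U_t)+\vartheta+B_t-\mathcal E_t,\\
\mathcal E_t=(\langle\tilde x_t\rangle-m_t)(\bar J\one+\eta)+W^0\tilde x_t .
\end{gather*}
The vector $\tilde x_t$ is independent of $W^0$. Given $\tilde x_t$, the last term is $\phi_0$ times a centred Gaussian variable of variance at most $L\max_{q\ne0}|\phi_q^*\tilde x_t|^2\prec1$. With \eqref{e:lln}, this gives $N^{-1/2}\|\mathcal E_t\|\prec N^{-c}$ for some $c>0$.

By \eqref{e:norm}, $\|J\|\le C\sqrt{\log N}$ outside events of summable probabilities. Outside such events, the solution $U$ of \eqref{e:net} driven by the same Gaussian variables therefore satisfies
\[
\max_{t\le T}N^{-1/2}\|U_t-\tilde U_t\|\le C(\log N)^{T/2}(\varepsilon_N+N^{-c/2})\longrightarrow0 .
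\]
Let $\psi$ be a smooth, compactly supported function of finitely many coordinates of $(\R^{T+1})^\Z$. Shifts are multipliers, so the values of $\psi$ on the shifts of the solution of \eqref{e:eff} form a local map. Combining the last estimate with \eqref{e:lln} and \eqref{e:smooth}, we obtain
\[
\sum_n\mathbb P\Big(\Big|\int\psi\,d\hat\mu_n-\int\psi\,d\nu_n\Big|>\delta\Big)<\infty\qquad\text{for every }\delta>0 .
\]
Apply the Borel--Cantelli lemma to a countable convergence-determining family of such functions. Almost surely, $\hat\mu_n\to\nu$ along every subsequence on which $\nu_n\to\nu$. Since $(\nu_n)$ is tight, the theorem follows.
\end{proof}

As in \cite{FM2}, let $Q^{V_n}$ be the law of the network averaged over the weights. Let $\check Q^{V_n}(J)$ be its law given the weights, averaged over shifts.

\begin{corollary}
Under the assumptions of Section \ref{s:frame}, $d(Q^{V_n},\nu_n)\to0$, and $d(\check Q^{V_n}(J),\nu_n)\to0$ for almost every sequence of weights. In either statement, and in Theorem \ref{t:conv}, one may replace $\nu_n$ by $\mu_e^n$ for every $T$ if and only if $\tr\Lambda^k=o(N)$ for all $k\ge1$.
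\end{corollary}
\begin{proof}
Realize the noises independently of the whole sequence of weights. We have $Q^{V_n}=\E\hat\mu_n$ and $\check Q^{V_n}(J)=\E[\hat\mu_n\mid J]$. Apply dominated convergence to the test functions above, and then Theorem \ref{t:crit}(a).
\end{proof}

\end{document}
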